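# Hearing the Node Distribution of a Random Geometric Graph on the High-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a single dense hard random geometric graph (RGG) with $n$ nodes on the $d$-dimensional torus reveals about its node distribution. The coordinates of the nodes are i.i.d. with a density $\pi$ bounded above and below, and $n,d\to\infty$. Squared distance on the circle defines a centred, normalised integral operator on $L^2(\pi)$. For every $k\ge3$, we prove that the $k$th spectral moment of this operator can be consistently estimated from the graph, for all such $\pi$, if and only if $d=o(n^{k/(k-2)})$. For every $k$ we also construct two smooth densities whose ensembles merge in total variation at exactly this order of dimension. The familiar transition at $d=n^3$ is thus the first of an infinite sequence $n^3,n^2,n^{5/3},n^{3/2},\dots$. The proofs use an Edgeworth expansion, a comparison theorem for ensembles with matching distance moments, and iterated integrals.

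## 1 Introduction

High-dimensional data are often replaced by a proximity graph, which records only the pairs of points that lie close together. Anything later inferred about the source of the data must then be read from the graph. It is therefore useful to know which features of the source survive, and how this depends on the dimension.

The standard model is the hard RGG. For uniform nodes on the sphere, Devroye et al. [1] showed that it approaches the Erdős–Rényi (ER) ensemble as $d\to\infty$. Bubeck et al. [2] located the transition for dense graphs at $d=n^3$, using signed triangles. Later work treats log-concave coordinates [3], anisotropic Gaussian nodes [4], the uniform torus [5], smooth kernels [6] and sparser graphs [7, 8]. These detection results compare a geometric model with a model that has independent entries.

Baker and Dettmann [9], building on Erba et al. [10], allow the coordinates to have a general density $\pi$. They show that, for fixed $n$, a non-uniform density on the torus leaves a trace as $d\to\infty$, because adjacent edges stay correlated. Apart from the edge density, however, their limit depends on $\pi$ through this one correlation. We ask what else a large graph remembers about $\pi$, and in which dimension each further feature is lost. We have not found this question in the literature, and we answer it for the spectrum of the squared-distance operator.

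The closest earlier results concern Gram matrices. Chételat and Wells [11] found a sequence of transitions for the Gaussian Wishart law, with the same exponents as ours. Kong and Valiant [12] estimate the $k$th spectral moment of a covariance matrix from order $d^{1-2/k}$ samples by counting weighted cycles, and our estimator borrows this idea. Our setting differs in three ways. Only one bit of each distance is observed, the degrees are inhomogeneous, and the kernel has infinite rank, with no Wishart density available.

For dense hard RGGs on the torus, with $\pi$ bounded above and below, our contributions are:

1. A polynomial-time estimator of the $k$th spectral moment $\tau_k(\pi)$, consistent when $d\to\infty$ and $d=o(n^{k/(k-2)})$ (Theorem 1).
2. A bound of order $(n^k/d^{k-2})^{1/2}$ on the total variation distance between two ensembles whose squared distances have the same joint moments up to order $k-1$ (Theorem 2).
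3. Smooth densities which match in this sense but have different $\tau_k$ (Theorem 3).
4. The conclusion that $\tau_k$ can be consistently estimated exactly when $d=o(n^{k/(k-2)})$ (Theorem 4).

Section 2 gives the definitions. Sections 3 to 6 prove the four theorems in turn, and Section 7 concludes. A calculation about degrees is left to the Appendix.

## 2 Preliminaries

We identify the circle $\mathbb T$ with $[0,1)$ and write $q(x,y)=\min(|x-y|,1-|x-y|)^2$. A density $\pi$ on $\mathbb T$ is *admissible* if $\pi$ and $1/\pi$ are bounded. With $x,y$ independent of density $\pi$, decompose

$$q(x,y)=\mu+\sigma\big(g(x)+g(y)+h(x,y)\big),$$

where $\mathbb Eg=0$, $\mathbb E_yh(x,y)=0$ for every $x$, and $\mathbb Eh^2=1$. Put $s^2=\mathbb Eg^2$.

The number $\sigma$ is the $L^2$ distance from $q$ to the additive functions, so comparison with the uniform density gives $\sigma^2\ge(\inf\pi)^2/180$. Also $\sigma g''(x)=2-2\pi(x+\tfrac12)$. Hence $s=0$ only for the uniform density, as found in [9].

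**Definition 1.** The ensemble $\mathcal G(\pi)$ has independent nodes $X_1,\dots,X_n\in\mathbb T^d$ with law $\nu=\pi^{\otimes d}$. Nodes $i$ and $j$ are joined when

$$\sum_{c=1}^d q(X_i^c,X_j^c)\le\mu d+\sigma t\sqrt d .$$

The normalised connection range $t\in\mathbb R$ is fixed. This is the dense scaling of [9].

**Definition 2.** Let $\mathcal H$ be the operator on $L^2(\pi)$ with kernel $h$. The *spectral moments* of $\pi$ are

$$\tau_k(\pi)=\operatorname{tr}\mathcal H^k=\mathbb E\,h(x_1,x_2)h(x_2,x_3)\cdots h(x_k,x_1),\qquad k\ge3 .$$

Along a sequence $n,d\to\infty$, we call $\tau_k$ *audible* if some function of the graph and of $n,d,t$ converges in probability to $\tau_k(\pi)$ for every admissible $\pi$.

**Remark 1.** An eigenfunction of $\mathcal H$ with eigenvalue $\lambda\neq0$ satisfies $\sigma\lambda f''(x)=-2(\pi f)(x+\tfrac12)$. If $\pi$ has period $\tfrac12$, the numbers $2/(\sigma|\lambda|)$ are therefore the squared frequencies of a closed string with mass density $\pi$. In the cube the corresponding kernel has rank one, and $\tau_k=(-1)^k$ for every $\pi$.

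**Definition 3.** Two admissible densities *match to order $m$* if all joint moments of order at most $m$ of the array $(q(x_i,x_j))_{i<j}$ agree, where $x_1,x_2,\dots$ are i.i.d.

Let $x=(x_1,\dots,x_n)$ list one coordinate of every node. Define $y(x)=(y_{ij})_{i\le j}$ by

$$y_{ij}=y_{ji}=h(x_i,x_j)\quad(i\ne j),\qquad y_{ii}=g(x_i)/s,$$

omitting the diagonal if $s=0$. These entries are bounded, Lipschitz, centred and orthonormal. If $S$ is the sum of $y$ over the $d$ coordinates, then $ij$ is an edge when

$$S_{ij}+s(S_{ii}+S_{jj})\le t\sqrt d. \tag{1}$$

We index monomials $y^H$ by multigraphs $H$ with no isolated vertices, having $v(H)$ vertices and $e(H)$ edges. A loop adds two to the degree. The moment $\mathbb Ey^H$ factorises over components, and it vanishes if some vertex has degree one. So the joint cumulant $\kappa(H)$ vanishes unless $H$ is connected and has no vertex of degree one.

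If two densities match to order $m\ge2$, they share $\mu,\sigma,s$ and all $\mathbb Ey^H$ with $e(H)\le m$. To see this, write each factor $\sigma g$ or $\sigma h$ as a signed sum of values of $q$, averaged over fresh variables.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

## 3 Estimating the Spectral Moments

In this section constants may depend on $\pi,t,k$. Put

$$V(X)=\frac1{\sqrt d}\sum_cg(X^c),\qquad Z(X,X')=\frac1{\sqrt d}\sum_ch(X^c,X'^c),\qquad a(X)=\frac t2-V(X).$$

The edge indicator is $A(X,X')=\mathbb I\{Z(X,X')\le a(X)+a(X')\}$. We remove the effect of the degrees by passing to the residual

$$R(X,X')=A(X,X')-\Phi\big(a(X)+a(X')\big).$$

For a cycle $C$ on the nodes, let $R_C$ be the product of $R$ over its edges.

### 3.1 Edgeworth Expansion for Cycles

Edgeworth expansions were used for toroidal RGGs in [5, 9]. We need one to arbitrary order.

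**Lemma 1.** Fix the number of nodes and a bounded measurable $\psi$. Let $\tilde\psi(z)=\mathbb E\psi(Y+z)$, where $Y$ is a standard Gaussian vector. Then $\mathbb E\psi(S/\sqrt d)$ has an asymptotic expansion to every order in $d^{-1/2}$, obtained by formally expanding

$$\exp\Big(\sum_{e(H)\ge3}d^{\,1-e(H)/2}\,\frac{\kappa(H)}{H!}\,\partial^H\Big)\tilde\psi(0). \tag{2}$$

Here $H!$ is the product of the factorials of the edge multiplicities.

*Proof.* For i.i.d. bounded centred vectors with identity covariance, the Edgeworth expansion holds to every order in total variation, provided some convolution power has a non-zero absolutely continuous part [13, Theorem 19.5].

The map $y$ is $C^1$ wherever no two entries of $x$ are antipodal. The ranges of its derivatives at such points span the whole space. Otherwise some non-trivial linear combination of the $y_{ij}$ would be Lipschitz with zero gradient almost everywhere, and hence constant, contradicting orthonormality. So a sum of finitely many copies of $y$ is a submersion somewhere, which gives an absolutely continuous part. ∎

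**Lemma 2.** Let $\alpha_i$ be i.i.d. $N(t/2,s^2)$, and put $c_l=\mathbb E\prod_{i\in\mathbb Z/l}\phi(\alpha_i+\alpha_{i+1})>0$.

(a) If $C$ has fixed length $l\ge3$, then $\mathbb ER_C=\big((-1)^lc_l\tau_l+o(1)\big)d^{1-l/2}$.

(b) If two $k$-cycles share $j$ nodes, then $\mathbb ER_CR_{C'}=O\big(d^{-(k-2)(k-j)/k}\big)$.

*Proof.* Apply Lemma 1 to the product in question. Call each multigraph $H$ in a non-zero term of (2) a *block*, with *cost* $e(H)-2\ge1$. A term of total cost $c$ has order $d^{-c/2}$.

Blocks are connected, have no vertex of degree one, and consist of loops and edges of the cycles. If an edge $ij$ occurs exactly once in the product, then $\tilde\psi$ vanishes on $\{z_{ij}=0\}$, so that edge must belong to some block.

Suppose the simple graph underlying a block is a tree with $m$ edges. Then the block costs at least $m$. This is clear for $m\le1$. For $m\ge2$ the tree has two non-adjacent leaves, and each needs its own loop or repeated edge.

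(a) If no block contains all of $C$, the total cost is at least $l$. Otherwise it is at least $l-2$, with equality only for the single block $C$. Every non-empty proper set of edges of $C$ has a leaf, so $\kappa(C)=\tau_l$. Finally, $\partial^C\tilde\psi(0)=(-1)^lc_l$.

(b) Call the $2(k-j)$ unshared nodes *private*. For a block $H$, let $w(H)$ be half the number of incidences between private nodes and edges of its underlying simple graph. Both edges at each private node must be covered, so $\sum_Hw(H)\ge2(k-j)$. We claim that each block costs at least $(1-2/k)w(H)$.

- If $H$ contains two shared nodes, then $e(H)\ge v(H)\ge w(H)+2$.
- If its underlying graph is a tree, the cost is at least the number of edges of that tree, which is at least $w(H)$.
- Otherwise it contains a cycle through at most one shared node, which must be $C$ or $C'$. Then $e(H)\ge k$, so $e(H)-2\ge(1-2/k)e(H)\ge(1-2/k)w(H)$.

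The total cost is therefore at least $2(k-2)(k-j)/k$. ∎

### 3.2 The Estimator

Choose disjoint groups of nodes $I_0,I_0',I_1,\dots,I_k$, each of size

$$N=\min\big(\lfloor n/(k+2)\rfloor,\ \lfloor d^{1-1/k}\rfloor\big).$$

For $X\in\mathbb T^d$, let $\deg X$ be its number of neighbours in $I_0$, and put

$$\hat z(X)=\Phi^{-1}\Big(\frac{\deg X+1}{N+2}\Big),\qquad z(X)=\frac{t-V(X)}{\sqrt{1+s^2}} .$$

**Lemma 3.** If $X\sim\nu$ is independent of $I_0$, then $\mathbb E(\hat z(X)-z(X))^2=O(1/N)$.

The proof is in the Appendix.

The variable $z$ has mean $m_1=t/\sqrt{1+s^2}$, variance $m_2=s^2/(1+s^2)$ and bounded fourth moment. Moreover $a=(z-m_1/2)/\sqrt{1-m_2}$. By Lemma 3, the sample mean $\hat m_1$ and variance $\hat m_2$ of $\hat z$ over $I_0'$ have errors $O_P(N^{-1/2})$. Hence

$$\hat a=\frac{\hat z-\hat m_1/2}{\sqrt{1-\hat m_2}}\quad\text{satisfies}\quad\|\hat a-a\|_{L^2(\nu)}=O_P(N^{-1/2}). \tag{3}$$

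The constant $c_k$ is a continuous function of $(m_1,m_2)$, so substitution gives a consistent estimate $\hat c_k$. Define $\hat R$ as $R$ with $\hat a$ in place of $a$. Let $\hat T$ be the average of $\hat R_C$ over the cycles $C\in I_1\times\dots\times I_k$, and set

$$\hat\tau_k=(-1)^kd^{k/2-1}\,\hat T/\hat c_k ,$$

with $\hat\tau_k=0$ if $\hat m_2\ge1$. This uses only the graph, $k$ and $d$. The sum in $\hat T$ is the trace of a product of $k$ matrices, so it takes polynomial time.

**Theorem 1.** Fix $k\ge3$, $t\in\mathbb R$ and an admissible $\pi$. If $d\to\infty$ and $d^{k-2}/n^k\to0$, then $\hat\tau_k\to\tau_k(\pi)$ in probability.

*Proof.* The hypotheses give $d^{1-2/k}/N\to0$. Let $T$ be the same average as $\hat T$, formed with $R$. By Lemma 2,

$$d^{k/2-1}\mathbb ET\to(-1)^kc_k\tau_k,\qquad \operatorname{Var}(d^{k/2-1}T)\le C\sum_{j=1}^k\Big(\frac{d^{1-2/k}}N\Big)^j\to0 .$$

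It remains to show that $\hat T-T=O_P(N^{-k/2})$.

Write $\varepsilon=\hat a-a$. By (3), we may condition on $I_0,I_0'$ and assume $\|\varepsilon\|_2\le KN^{-1/2}$ for a fixed $K$. With $a_u=a+u\varepsilon$,

$$(R-\hat R)(X,X')=\big(\varepsilon(X)+\varepsilon(X')\big)\int_0^1\phi\big(a_u(X)+a_u(X')\big)\,du .$$

Now $\phi(w)=\phi(0)\mathbb Ee^{\mathrm i\xi w}$ for a standard normal $\xi$. So $R-\hat R$ is a mixture, of total mass less than one, of kernels $b(X)b'(X')$ with $\|b\|_2\|b'\|_2=\|\varepsilon\|_2$.

Regard $R$ and $\hat R$ as operators on $L^2(\nu)$. Lemma 2(a) gives $\|R\|^{2k}\le\operatorname{tr}R^{2k}=O(d^{1-k})$. Thus both operators have norm $O(N^{-1/2})$, and both kernels are bounded by one. Let $Q$ be either of them. If a function $b$ is independent of a group $I$, then $b^+=N^{-1}\sum_{i\in I}Q(\cdot,X_i)b(X_i)$ satisfies

$$\mathbb E\big[\|b^+\|_2^2\mid b\big]\le\|Qb\|_2^2+N^{-1}\|b\|_2^2\le CN^{-1}\|b\|_2^2 . \tag{4}$$

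Change $R$ to $\hat R$ on one edge of the cycle at a time, and insert the mixture for the difference. This opens the cycle into a path with $b$ and $b'$ at its ends. Starting from $b$, sum over $k-1$ groups using (4), and apply Cauchy–Schwarz to the last group. The result is

$$\mathbb E|\hat T-T|\le CN^{-(k-1)/2}\|\varepsilon\|_2=O(N^{-k/2}).\qquad∎$$

## 4 Comparison of Two Ensembles

We use Lindeberg's method and exchange one coordinate at a time. One coordinate contributes a vector $y$ of length of order $n$, while the others smooth only on the scale $\sqrt d$. The usual bound on the Taylor remainder therefore fails when $d<n^2$. We control the remainder instead by repeated integration by parts, in the manner of Stein's method.

Until the statement of Theorem 2, assume $s>0$ and $n\le d^{1-1/k}$. Constants depend only on $k$, on the order of any derivative, and on an upper bound for $\pi$, $1/\pi$ and $1/s$.

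### 4.1 Smoothing by the Other Coordinates

Let $D_{ij}=D_{ji}$ denote differentiation in the entry $ij$. If $w(x)$ is bounded and has mean zero in $x_i$ with the other variables fixed, put

$$\mathcal S_iw=\frac1{\pi(x_i)}\int_{x_i}^1w(\dots,u,\dots)\,\pi(u)\,du .$$

This is bounded, and for smooth $f$ integration by parts gives

$$\mathbb E[w\,f(y)]=\sum_{l=1}^n\mathbb E\big[(\mathcal S_iw)\,(\partial_iy_{il})\,D_{il}f(y)\big]. \tag{5}$$

For $l\neq i$, both $\partial_iy_{il}$ and $\mathcal S_iy_{il}$ have mean zero in $x_l$.

Let $\gamma_{ij}$ be $n^2$ independent standard normals, with $\Gamma_{ij}=\gamma_{ij}+\gamma_{ji}$ for $i<j$ and $\Gamma_{ii}=\gamma_{ii}$. Put $\eta=d^{-2k-4}$. For a real polynomial $p=\sum_\alpha p_\alpha\theta^\alpha$ in $n^2$ variables $\theta_{ij}$, write $\|p\|^2=\sum_\alpha\alpha!\,p_\alpha^2$. This equals $\mathbb E|p|^2$ at independent standard complex Gaussians.

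**Lemma 4.** Let $S'=y(x^1)+\dots+y(x^{d'})$ be a sum of $d'=\lfloor d/2\rfloor$ independent copies of $y$. Let $f_0$ be measurable with $|f_0|\le1$, and put $F(u)=\mathbb Ef_0(u+S'+\eta\Gamma)$. For every homogeneous $p$ of degree $e$,

$$\sup_u|p(D)F(u)|\le C_e\,d^{-e/2}\|p\| . \tag{6}$$

*Proof.* Translating $f_0$, we may take $u=0$. Put $f=\mathbb Ef_0(\cdot+\eta\Gamma)$. In terms of Hermite polynomials,

$$D^\alpha f=\eta^{-|\alpha|}\,\mathbb E\big[f_0(\cdot+\eta\Gamma)\,\mathrm{He}_\alpha(\gamma)\big]. \tag{7}$$

This proves (6) for bounded $d$, so assume $d$ is large.

*Step 1: an identity for one coordinate.* Define matrices $\beta^{(i)}$ by $\beta^{(i)}_{lj}=\delta_{lj}-(\partial_iy_{il})(\mathcal S_iy_{ij})$. For smooth $\psi$, equation (5) with $w=y_{ij}$ reads

$$\mathbb E\,D_{ij}\psi(y)=\mathbb E[y_{ij}\psi(y)]+\sum_l\mathbb E\big[\beta^{(i)}_{lj}D_{il}\psi(y)\big]. \tag{8}$$

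Taking $\psi$ linear shows that $\mathbb E\beta^{(i)}=0$. For complex unit vectors $\zeta,\zeta'$,

$$\operatorname{Var}(\zeta^T\beta^{(i)}\zeta')\le\mathbb E\Big|\sum_l\zeta_l\,\partial_iy_{il}\Big|^2\Big|\sum_j\zeta'_j\,\mathcal S_iy_{ij}\Big|^2\le C. \tag{9}$$

Indeed, given $x_i$, each sum consists of one bounded term and independent bounded centred terms.

*Step 2: iteration.* Introduce commuting symbols $\mathsf y_{ij}$ and $\mathsf b^{(i)}_{lj}$, standing for the centred functions $y_{ij}$ and $\beta^{(i)}_{lj}$. For $r\le d'$ such symbols $z_1,\dots,z_r$, define

$$\Lambda(\theta^\alpha z_1\cdots z_r)=\mathbb E\big[z_1(x^1)\cdots z_r(x^r)\,D^\alpha f(S')\big],$$

and extend linearly. Exchangeability makes this well defined.

Write $\theta_i,\mathsf y_i$ for the $i$th rows. Applying (8) to $x^{r+1}$ shows that $\Lambda$ annihilates every entry of $\theta_i-\mathsf y_i-\theta_i\mathsf b^{(i)}$ multiplied by a monomial with $r<d'$. Put $J=2k(2k+5)$ and

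$$\theta_i^*=\mathsf y_i\sum_{m<J}(\mathsf b^{(i)})^m+\theta_i(\mathsf b^{(i)})^J .$$

Then $\theta_i-\theta_i^*=(\theta_i-\mathsf y_i-\theta_i\mathsf b^{(i)})\sum_{m<J}(\mathsf b^{(i)})^m$. Since $eJ\le d'$ for large $d$,

$$p(D)F(0)=\Lambda(p(\theta))=\Lambda(p(\theta^*)).$$

*Step 3: a Gaussian bound for $\Lambda$.* By (7), $\Lambda(P)=\mathbb E[f_0(S'+\eta\Gamma)\,U_P]$, where $P\mapsto U_P$ is linear and

$$U_{\theta^\alpha z_1\cdots z_r}=\eta^{-|\alpha|}\mathrm{He}_\alpha(\gamma)\,\frac1{(d')_r}\sum_{c_1,\dots,c_r\text{ distinct}}z_1(x^{c_1})\cdots z_r(x^{c_r}).$$

Here $(d')_r$ is the falling factorial, which is at least $(d/4)^r$ for $r\le eJ$. Terms with different $(\alpha,r)$ are orthogonal. Two terms with the same $(\alpha,r)$ have inner product $\eta^{-2|\alpha|}\alpha!/(d')_r$ times the permanent of the matrix $(\mathbb Ez_iz_j')$. The complex Wick formula therefore gives

$$\Lambda(P)^2\le\mathbb EU_P^2\le\mathbb E|P(\theta,\mathsf y,\mathsf b)|^2. \tag{10}$$

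On the right the variables are circularly symmetric complex Gaussians. The $\theta_{ij}$ are independent with variance $\eta^{-2}$. The vector $(\mathsf y,\mathsf b)$ is independent of them, with $4/d$ times the covariance of $(y,\beta)$.

The right side of (10) can only increase when the covariance increases in the positive semidefinite order. This is Jensen's inequality, since averaging a polynomial over an independent circular Gaussian shift leaves it unchanged. After doubling covariances we may thus take $\mathsf y$ and $\mathsf b$ independent, and then take the $\mathsf y_{ij}$ independent with variance $16/d$.

*Step 4: conclusion.* Let $b_*=\max_i\|\mathsf b^{(i)}\|_{\rm op}$. Given $\mathsf b$, the vector $\theta^*$ is circular Gaussian with covariance at most $\omega^2I$, where

$$\omega=4d^{-1/2}\sum_{m<J}b_*^m+\eta^{-1}b_*^J .$$

Hence $|p(D)F(0)|^2\le\|p\|^2\,\mathbb E\omega^{2e}$. By (9) and a union bound over $\tfrac14$-nets, $\mathbb P(b_*>u)\le n\,9^{4n}e^{-cdu^2}$. So every fixed $L^r$ norm of $b_*$ is $O(\sqrt{n/d})=O(d^{-1/(2k)})$. As $\eta^{-1}d^{-J/(2k)}=d^{-1}$, we obtain $\mathbb E\omega^{2e}=O(d^{-e})$. ∎

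### 4.2 Taylor Expansion in One Coordinate

Write $y\cdot D=\sum_{i\le j}y_{ij}D_{ij}$.

**Lemma 5.** If $F$ satisfies (6) for every $e$, then with $L=2k^2$,

$$\Big|\mathbb EF(y)-\sum_{e<L}\frac1{e!}\,\mathbb E(y\cdot D)^eF(0)\Big|\le Cd^{-k}.$$

*Proof.* By Taylor's formula it suffices to bound $\mathbb E[(y\cdot D)^LF(\lambda y)]$ uniformly for $\lambda\in[0,1]$.

A *diagram* consists of a multigraph $H$, a bounded function $w$ with one variable for each vertex, and a set $O$ of *open* vertices. We require $w$ to have mean zero in each open variable. The value of the diagram is

$$\sum_{\iota}\mathbb E\big[w(x_\iota)\,D^{\iota H}F(\lambda y)\big],$$

where $\iota$ runs over injections of the vertices into $\{1,\dots,n\}$. For fixed $x$, the sum is a polynomial in $D$ with bounded coefficients and at most $n^{v(H)}$ terms, evaluated at a single point. By (6),

$$|\text{value}|\le C\,n^{v(H)/2}d^{-e(H)/2}. \tag{11}$$

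Sorting indices by their coincidences writes the remainder as a bounded linear combination of diagrams with $L$ edges and $w=y^H$. Declare the vertices of degree one open. Counting degrees gives

$$v(H)\le e(H)+|O|/2,\qquad |O|\le2L. \tag{12}$$

Now apply (5) at an open vertex $i$, and remove $i$ from $O$. This adds an edge $il$ and replaces $w$ by $\lambda(\mathcal S_iw)\,\partial_iy_{il}$.

- If $l$ is a new vertex, the new weight has mean zero in $x_l$, and we add $l$ to $O$.
- If $l$ is an existing vertex, possibly $i$ itself, we remove it from $O$.

All other open vertices stay open, since $\mathcal S_i$ commutes with averaging over them. Each diagram is replaced by at most $v(H)+1$ diagrams with one more edge, and (12) is preserved.

Continue until $O$ is empty or $e(H)=(k+1)L$. This produces a bounded number of diagrams. By (11) and (12), those of the first kind are $O((n/d)^{L/2})$, and those of the second kind are $O(n^{L/2}(n/d)^{(k+1)L/2})$. Both bounds are $O(d^{-k})$, because $n/d\le d^{-1/k}$. ∎

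### 4.3 The Comparison Theorem

**Theorem 2.** Let $k\ge3$, and let $\pi,\pi'$ be non-uniform admissible densities which match to order $k-1$. Then for all $n,d,t$,

$$d_{\rm TV}\big(\mathcal G(\pi),\mathcal G(\pi')\big)\le C\Big(|\tau_k(\pi)-\tau_k(\pi')|+\frac1{\sqrt n}+\sqrt{\frac nd}\Big)\sqrt{\frac{n^k}{d^{k-2}}} .$$

The constant depends only on $k$ and an upper bound for $\pi,1/\pi,\pi',1/\pi'$ and $1/s$.

*Proof.* If $n>d^{1-1/k}$, the right side is at least $C$, so assume otherwise. By (1), the graph is the same function of $S$ in both ensembles. Let $f_0$ be the indicator that this graph lies in a given set.

The variable $q(x,y)$ lies in an interval of length $\ell$ with probability $O(\sqrt\ell)$. Conditioning on all but one coordinate, we see that adding $\eta\Gamma$ to $S$ changes the graph with probability $O(n^2\sqrt\eta)=O(d^{-k})$.

After adding this noise, exchange the $d$ coordinates one at a time. At each step, at least $\lfloor d/2\rfloor$ of the other coordinates have a common law. The step therefore contributes $\mathbb EF(y)-\mathbb EF(y')$, where $F$ satisfies (6) by Lemma 4. By Lemma 5,

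$$|\mathbb EF(y)-\mathbb EF(y')|\le C\sum_{e<L}d^{-e/2}\|p_e\|+Cd^{-k},\qquad p_e(\theta)=\mathbb E(y\cdot\theta)^e-\mathbb E(y'\cdot\theta)^e .$$

Matching gives $p_e=0$ for $e<k$. A multigraph with non-zero moment has $v(H)\le e(H)$, so $\|p_e\|\le Cn^{e/2}$ for all $e<L$.

When $v(H)=e(H)=k$, a non-zero moment forces every degree to equal two. If $H$ is disconnected, its components have fewer than $k$ edges, so the two moments agree. Otherwise $H$ is a $k$-cycle. Thus

$$\|p_k\|\le Cn^{k/2}\big(|\tau_k(\pi)-\tau_k(\pi')|+n^{-1/2}\big).$$

Summing over the $d$ steps gives the stated bound, which absorbs the error $O(d^{1-k})$. ∎

## 5 Node Distributions with Matching Moments

We now show that $\tau_k$ can move while all lower moments stay fixed. This is where the geometry of the circle enters, through the corner of $q$ at antipodal points.

**Theorem 3.** For each $k\ge3$ there are smooth densities $\pi_\delta$ on $\mathbb T$, defined for $\delta$ near zero and uniformly bounded above and below, which all match to order $k-1$ and satisfy $\tau_k(\pi_\delta)=\tau_k(\pi_0)+c\delta$ with $c\ne0$.

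*Proof.* Let $\mathbf v(x)=(1,x,\dots,x^{2k})$. We work in the tensor algebra of $\mathbb R^{2k+1}$, truncated above degree $k+1$. For bounded $u$ on $[0,\frac12]$, put

$$\operatorname{Sig}(u)=1+\sum_{r=1}^{k+1}\int_{x_1<\dots<x_r}\mathbf v(x_1)\otimes\dots\otimes\mathbf v(x_r)\prod_iu(x_i)\,dx .$$

Let $\mathfrak g$ be the Lie algebra generated by $\mathbb R^{2k+1}$, and let $\mathsf G=\exp\mathfrak g$. We use two classical facts (see [14, Chapter 7]). By Chen's theorem, $\operatorname{Sig}(u)\in\mathsf G$. By Chow's theorem, $\mathsf G$ is generated by the one-parameter subgroups of any basis of $\mathbb R^{2k+1}$.

*Step 1: moving only the top degree.* Consider the polynomial maps

$$\Psi(w,x)=e^{w_1\mathbf v(x_1)}\cdots e^{w_m\mathbf v(x_m)} .$$

Any $2k+1$ distinct points give a basis of vectors $\mathbf v(x)$. By Chow's theorem, countably many of the maps $\Psi(\cdot,x)$ cover $\mathsf G$. By Sard's theorem, for some $m$ the derivative in $w$ has rank $\dim\mathsf G$ at some point. A non-zero polynomial minor cannot vanish on an open set. The rank is therefore full at some point with all $w_i>0$ and $0<x_1<\dots<x_m<\frac12$.

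Fix these $x_i$ and put $u_w=\epsilon+\sum_iw_i\varphi_\epsilon(\cdot-x_i)$, where $\varphi_\epsilon$ is a smooth probability density supported on $[-\epsilon,\epsilon]$. The polynomial map $w\mapsto\operatorname{Sig}(u_w)$ tends coefficientwise to $\Psi(\cdot,x)$ as $\epsilon\to0$. For small $\epsilon$, it is thus a submersion into $\mathsf G$ at our point.

For any $\ell\in\mathfrak g$ of degree $k+1$, we obtain a smooth curve of positive functions $u_\delta$ with

$$\operatorname{Sig}(u_\delta)=\operatorname{Sig}(u_0)\,e^{\delta\ell}=\operatorname{Sig}(u_0)+\delta\ell. \tag{13}$$

Their mass is constant. After normalising and rescaling $\delta$, we may take it to be one. Let $\pi_\delta$ be the extension of $u_\delta/2$ with period $\frac12$, which is smooth.

*Step 2: the lower moments are fixed.* Write a sample from $\pi_\delta$ as $x_i+\xi_i/2$, where $x_i\sim u_\delta$ and $\xi_i$ is an independent fair bit. The squared distance between samples $i$ and $j$ is

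$$(x_i-x_j)^2+\mathbb I\{\xi_i\ne\xi_j\}\big(\tfrac14-|x_i-x_j|\big). \tag{14}$$

On each ordering of the $x_i$, a product of at most $k$ such factors is a polynomial of degree at most $2k$ in each variable. If at most $k$ samples are involved, its mean is a linear function of the part of $\operatorname{Sig}(u_\delta)$ of degree at most $k$. By (13), it is independent of $\delta$. A connected multigraph with at most $k-1$ edges has at most $k$ vertices, so the $\pi_\delta$ match to order $k-1$.

*Step 3: $\tau_k$ moves.* Let $Q$ be the operator with kernel $q$, and let $\Pi$ be the projection onto constants. Then

$$\sigma^k\tau_k=\operatorname{tr}\big(Q(I-\Pi)\big)^k=\operatorname{tr}Q^k-k\langle1,Q^k1\rangle+\big(\text{a polynomial in }\langle1,Q^j1\rangle,\ j<k\big).$$

By Step 2, only $\langle1,Q^k1\rangle$ can depend on $\delta$. This is the moment of a path with $k$ edges, along which the indicators in (14) are independent. Averaging over them replaces each factor by

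$$\Big[(x-x')^2+\tfrac18+\tfrac12(x'-x)\Big]-(x'-x)_+ .$$

Expand the product. A term containing a bracketed polynomial splits into sums of products of integrals over at most $k$ variables. These are constant in $\delta$, as in Step 2. The remaining term is $(-1)^kI_\delta$, where

$$I_\delta=\int_{x_0<\dots<x_k}\prod_{i=1}^k(x_i-x_{i-1})\prod_{i=0}^ku_\delta(x_i)\,dx .$$

The product of differences is the lower-left entry of $M(x_0)\cdots M(x_k)$, with

$$M(x)=\begin{pmatrix}x&-x^2\\1&-x\end{pmatrix}.$$

The linear map sending $\mathbf v(x)$ to $M(x)$ is onto $\mathfrak{sl}_2$, and it extends multiplicatively to tensors. Since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, the Lie elements of degree $k+1$ are also mapped onto $\mathfrak{sl}_2$. Choose $\ell$ whose image has lower-left entry one. Then (13) gives $I_\delta=I_0+\delta$. ∎

## 6 The Sequence of Thresholds

**Theorem 4.** Fix $k\ge3$ and $t\in\mathbb R$, and let $n,d\to\infty$.

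(a) The moment $\tau_k$ is audible if and only if $d=o(n^{k/(k-2)})$. The same holds if only smooth admissible densities are allowed.

(b) Suppose admissible densities $\pi,\pi'$ match to order $k-1$ and $\tau_k(\pi)\neq\tau_k(\pi')$. Then

$$d_{\rm TV}\big(\mathcal G(\pi),\mathcal G(\pi')\big)\to\begin{cases}1&\text{if } d/n^{k/(k-2)}\to0,\\[2pt]0&\text{if } d/n^{k/(k-2)}\to\infty.\end{cases}$$

Smooth pairs of this kind exist for every $k$.

*Proof.* Two distinct densities which match to order two have the same $s$, so neither is uniform. Part (b) now follows from Theorems 1, 2 and 3. Theorem 1 also gives the sufficiency in (a).

For necessity, pass to a subsequence on which $n^k/d^{k-2}\le K$. Then $n/d\to0$. The constant in Theorem 2 is uniform over the family in Theorem 3, so

$$\limsup d_{\rm TV}\big(\mathcal G(\pi_0),\mathcal G(\pi_\delta)\big)\le C\sqrt K\,|\delta| .$$

Fix $\delta\ne0$ which makes this less than one. A consistent estimator would separate $\tau_k(\pi_0)$ from $\tau_k(\pi_\delta)$, and so force the distance to tend to one. ∎

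**Corollary 1.** All the spectral moments are audible if and only if $d\le n^{1+o(1)}$.

*Proof.* We have $d^{k-2}/n^k\to0$ for every $k$ exactly when $\limsup\log d/\log n\le1$. ∎

| Dimension | Audible spectral moments |
|---|---|
| $d\gg n^3$ | none |
| $n^2\ll d\ll n^3$ | $\tau_3$ |
| $n^{5/3}\ll d\ll n^2$ | $\tau_3,\tau_4$ |
| $n^{3/2}\ll d\ll n^{5/3}$ | $\tau_3,\tau_4,\tau_5$ |
| $1\ll d\le n^{1+o(1)}$ | all |

*Table 1: The first regimes given by Theorem 4, and their limit.*

## 7 Conclusion

We have determined the dimension at which each spectral moment of an admissible node density disappears from a dense hard RGG on the torus. The moments are lost one at a time, at $d=n^{k/(k-2)}$. For every $\epsilon>0$, there are two smooth densities with different spectra whose graphs are already indistinguishable at $d=n^{1+\epsilon}$.

Several questions remain. We have not classified all pairs of densities. If the first unmatched moment has order $k$ but $\tau_k$ agrees, Theorem 2 gives only an upper bound on the critical dimension. It would also be interesting to know whether the graph determines $\pi$ itself, up to isometries of the circle, when $d\le n^{1+o(1)}$. Finally, Theorem 2 holds for every connection range, but we expect lower thresholds for sparse graphs.

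## Appendix: Proof of Lemma 3

We use Cramér's theorem in the following form [15, Chapter VIII]. Let $W$ be a sum of $d$ independent, centred, uniformly bounded variables, with total variance $\Sigma^2$ of order $d$. Then

$$\mathbb P(\pm W>u\Sigma)=\Phi(-u)\big(1+O((1+u^3)/\sqrt d)\big),\qquad 0\le u\le C\log d .$$

Given $X$, the variable $\deg X$ is binomial with parameters $N$ and

$$P=\mathbb P\big(Z(X,X')+V(X')\le t-V(X)\mid X\big).$$

The conditional variance of $Z(X,X')+V(X')$ is an average of $d$ bounded i.i.d. terms with mean $1+s^2$. Call $X$ *good* if this variance is within $d^{-1/2}\log d$ of $1+s^2$ and $|V(X)|\le\log d$.

By Hoeffding's inequality, $X$ is good with probability $1-O(d^{-10})$. Since always $|\hat z-z|=O(\sqrt d)$, the remaining $X$ contribute negligibly. For good $X$, Cramér's theorem gives

$$\operatorname{logit}P=\operatorname{logit}\Phi(z)+O(d^{-1/2}\log^3d),$$

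where $\operatorname{logit}P=\log(P/(1-P))$.

Let $\hat P=(\deg X+1)/(N+2)$. The inequalities $\log^2r\le r+r^{-1}-2$ and $\mathbb E[(\deg X+1)^{-1}\mid X]\le((N+1)P)^{-1}$ give

$$\mathbb E[\log^2(\hat P/P)\mid X]\le\frac2{NP}.$$

The same holds for $1-\hat P$ and $1-P$. Since $\phi\ge c\,\Phi(1-\Phi)$, the function $\Phi^{-1}$ is Lipschitz in the logit. Thus, for good $X$,

$$\mathbb E[(\hat z-z)^2\mid X]\le\frac C{N\,\Phi(-|z|)}+\frac{C\log^6d}d .$$

The second term is $O(1/N)$ because $N\le d^{1-1/k}$. For the first, use $1/\Phi(-|z|)\le C(1+|z|)e^{z^2/2}$, with $z^2=(t-V)^2/(1+s^2)$. If $s=0$ this is constant. Otherwise Cramér's theorem gives $\mathbb P(|V|>u)\le Ce^{-u^2/(2s^2)}$ for $u\le\log d$. As $s^2<1+s^2$, the expectation of $1/\Phi(-|z|)$ over good $X$ is bounded. ∎
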